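# Limits of dynamic programming and LP rounding for the stochastic single resource service-provision problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider installs some of $n$ services on a resource of capacity $s$, observes one of $K$ demand scenarios, and serves demand with the remaining capacity. For this problem Dye, Stougie and Tomasgard gave a dynamic program, a bound on the LP relaxation and a rounding heuristic. We examine how far these results can be improved. We keep their convention that no demand exceeds the capacity left by installing its own service.

For fixed $K$ and integer data, we reduce the exact running time from $O(ns^{2K})$ to $O(ns^K)$. We also answer their question about a fully polynomial approximation scheme by giving one whose dependence on the accuracy $\epsilon$ is $\epsilon^{-K}$, up to logarithmic factors. Under the Strong Exponential Time Hypothesis, neither exponent can be lowered.

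When all services can be installed together, the worst-case ratios of the heuristic and of the LP relaxation were known to lie between $2$ and $5+2\sqrt3$. We show that the heuristic, with its processing order left arbitrary, has ratio exactly $1+3\sqrt3$. The LP ratio is at most $3$, and its worst case is exactly $2$ when no installation uses more than $s/11$.

**Keywords:** service-provision; stochastic integer programming; approximation scheme; conditional lower bound; integrality gap; worst-case analysis

# 1 Introduction

In the service-provision problem, installing a service and running it draw on the same capacity. Installing more services gives access to more demand but leaves less room to meet it. In the stochastic single resource version (SSRP), the installations are chosen before demand is revealed, and expected profit is maximized.

The deterministic problem has a fully polynomial approximation scheme [6]. Dye, Stougie and Tomasgard [7] proved SSRP strongly NP-hard and gave one of the first worst-case analyses in stochastic programming. See [10] for the later development of that area. Their paper leaves three questions open, and we know of no published progress on them.

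The first concerns a fixed number $K$ of scenarios. They solve this case in time $O(ns^{2K})$ and ask whether it has a fully polynomial approximation scheme. We give such a scheme, although the superficially similar knapsack problem with two constraints has none unless P=NP [9]. Under the Strong Exponential Time Hypothesis (SETH), we also determine the cost of uncertainty: each scenario contributes exactly one power of $s$ to exact solution, and one power of $1/\epsilon$ to approximation. Tight exponents of this kind are known for integer programs with few constraints [8] and for bin packing and scheduling [4].

The other two questions concern instances in which all services fit together. There, [7] bounds both the LP ratio and the ratio of a round and partition heuristic by $5+2\sqrt3\approx8.46$, and reports examples of ratio $2$ for each. The two ratios turn out to differ. The heuristic has ratio exactly $1+3\sqrt3\approx6.20$, whereas the LP ratio is at most $3$. If no installation uses more than $s/11$, the example in [7] is already the worst for the LP. This restriction is natural in their application, which has hundreds of services. We do not determine the exact LP ratio when the largest installation lies strictly between $s/11$ and $s/2$.

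Section 2 states the model. Section 3 treats a fixed number of scenarios, Section 4 the LP relaxation, and Section 5 the heuristic.

# 2 A mathematical formulation

Let $N$ be the set of services. Service $j$ has installation requirement $r_j\ge0$ and unit profit $q_j\ge0$. Scenario $k$ has probability $p_k$ and demands $\delta_{jk}$. SSRP is the program

$$
\begin{aligned}
\max\quad&\sum_{k=1}^K p_k\sum_{j\in N}q_jx_{jk}\\
\text{s.t.}\quad&\sum_{j\in N}(r_jz_j+x_{jk})\le s&&k=1,\dots,K,\\
&0\le x_{jk}\le\delta_{jk}z_j,\quad z_j\in\{0,1\}&&j\in N,\ k=1,\dots,K.
\end{aligned}
$$

Its value is $\pi^{\rm OPT}$. The LP relaxation allows $0\le z_j\le1$ and has value $\pi^{\rm LP}$. For a vector $y$ and a set $S$ we write $y(S)=\sum_{j\in S}y_j$.

Both assumptions below come from [7]. The first can be enforced by truncating demands and holds throughout. The second is imposed in Sections 4 and 5.

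**Assumption 1** $0\le\delta_{jk}\le s-r_j$ for all $j$ and $k$.

**Assumption 2** $r(N)\le s$.

# 3 Computational complexity

In this section $K\ge1$ is fixed, and $s$, $r_j$ and $\delta_{jk}$ are integers. Some optimal solution then has integer $x$. Running times count arithmetic operations, and $|I|$ denotes the input length.

We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Unless SETH fails, there is no $\gamma>0$ for which Subset Sum with $n$ numbers and target $T$ can be solved in time $T^{1-\gamma}2^{o(n)}$. Splitting numbers into digits and guessing the carries, as we do below, is a known device [2, 8].

**Theorem 1** *Assume SETH, and fix $K\ge1$ and $\gamma>0$. SSRP with $K$ scenarios has no exact algorithm with running time $s^{K-\gamma}|I|^{O(1)}$, and no $(1-\epsilon)$-approximation scheme with running time $(1/\epsilon)^{K-\gamma}|I|^{O(1)}$. This holds even under Assumption 2, with unit profits and equally likely scenarios.*

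**Proof** We may assume $\gamma<K$. Take a Subset Sum instance $m_1,\dots,m_n\le T$. Put $B=\lfloor T^{1/K}\rfloor+1$ and write $m_j=\sum_{k=1}^Km_{jk}B^{k-1}$ with $0\le m_{jk}<B$.

A subset has sum $T$ exactly when its digit sums $t_k\in[0,nB)$ satisfy $\sum_kt_kB^{k-1}=T$. This equation determines each $t_k$ modulo $B$ from its predecessors, so it has at most $n^K$ such solutions. For each solution $t$ and each $h\in\{0,\dots,n\}$ we build an instance with services $0,1,\dots,n$.

Let $\sigma=n(n+2)B$ and
$$v_{0k}=\sigma-hnB-t_k,\qquad v_{jk}=nB+m_{jk}\quad(j\ge1).$$
Set $q_j=1$, $p_k=1/K$, and
$$s=2K\sigma,\qquad r_j=\sum_kv_{jk},\qquad\delta_{jk}=2Kv_{jk}-r_j.$$
For each $j$, the numbers $v_{jk}$ are within a factor $2$ of one another, so $\delta_{jk}\ge0$. Assumption 1 follows from $v_{jk}\le\sigma$. Assumption 2 follows from $v_{0k}\le\sigma$ and $\sum_{j\ge1}v_{jk}<\sigma$.

Write $v_k(S)=\sum_{j\in S}v_{jk}$. The best profit after installing $S$ is
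$$\frac1K\sum_k\min\{2Kv_k(S),s\}-r(S)=K\sigma-\sum_k|v_k(S)-\sigma|.$$
This equals $K\sigma$ if $v_k(S)=\sigma$ for all $k$, and is at most $K\sigma-1$ otherwise. The first case occurs exactly when $S$ consists of service $0$ and $h$ other services with digit sums $t$.

Thus the Subset Sum instance is solvable if and only if one of our instances has optimum $K\sigma$. An exact algorithm detects this, and so does a scheme run with $\epsilon=1/s$. Since $s=O(n^2T^{1/K})$, either algorithm would solve Subset Sum in time $T^{1-\gamma/K}(n+\log T)^{O(1)}$, contradicting [1]. $\square$

Both exponents can be attained. The ingredients are standard knapsack techniques [9]: sliding windows, binary splitting and profit rounding.

**Theorem 2** *For fixed $K$ and integer data, SSRP can be solved in time $O(ns^K)$.*

**Proof** As in [7], let $f_j(b)$ be the best profit from services $1,\dots,j$ with scenario capacities $b\in\{0,\dots,s\}^K$. Thus $f_0=0$. Arguments with a negative coordinate have value $-\infty$. We handle the scenarios one at a time:
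$$g_0(b)=f_{j-1}(b-r_j\mathbf 1),\qquad g_k(b)=\max_{x\in\{0,\dots,\delta_{jk}\}}\{g_{k-1}(b-xe_k)+p_kq_jx\}.$$
Then $f_j=\max\{f_{j-1},g_K\}$.

Along a line in direction $e_k$, the value $g_k(b)-p_kq_jb_k$ is a sliding-window maximum of the values $g_{k-1}(b)-p_kq_jb_k$. A monotone queue computes all these maxima in linear time. Each service therefore takes $O(K(s+1)^K)$ operations. $\square$

**Theorem 3** *For fixed $K$ and integer data, SSRP has a $(1-\epsilon)$-approximation scheme with running time $O(n^{K+2}\epsilon^{-K}\log^2(2n/\epsilon)\log 2s)$.*

**Proof** Let $L=\max_jq_j\sum_kp_k\delta_{jk}$. Assumption 1 gives $L\le\pi^{\rm OPT}\le nL$, and we may assume $L>0$. Fix an optimal solution with integer $x$, and let $X=\max_k\sum_jx_{jk}$. By trying all powers of two up to $s$, we may assume we know $B$ with $B\le X<2B$. Capacity for demand will be allotted in units of size $\Delta=\epsilon B/n$. Put $U=\lceil2n/\epsilon\rceil$.

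For each pair $(j,k)$ let $h=\min\{U,\lfloor\delta_{jk}/\Delta\rfloor\}$. Split $h$ units of this demand into $O(\log U)$ pieces whose subset sums are $0,1,\dots,h$. If $h<U$, add a piece that occupies one unit and serves the remainder $\delta_{jk}-h\Delta$. There are $m=O(n\log U)$ pieces in all.

We can serve at least $(1-\epsilon)x_{jk}$ with pieces occupying $\lceil(1-\epsilon)x_{jk}/\Delta\rceil$ units. In each scenario these pieces occupy capacity at most $(1-\epsilon)X+n\Delta\le X$. This selection is therefore feasible and uses at most $U$ units per scenario.

Round the expected profit of every piece down to a multiple of $\epsilon L/m$. Any selection loses at most $\epsilon L$, and its rounded profit takes one of $O(nm/\epsilon)$ values.

Now process the services in order, deciding first on installation and then on each piece. Let $S$ be the set installed so far and $a_k$ the number of units used in scenario $k$. A state records

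- whether the current service is installed,
- the rounded profit, and
- the $K-1$ differences $a_k-a_1$, restricted to $[-U,U]$.

For each state, keep a partial solution minimizing $r(S)+\Delta a_1$. A complete solution fits exactly when this quantity plus $\Delta\max_k(a_k-a_1)$ is at most $s$. The best final state that fits therefore has profit at least $(1-2\epsilon)\pi^{\rm OPT}$.

There are $m+n$ binary decisions, each involving $O(U^{K-1}nm/\epsilon)$ states. Halving $\epsilon$ and counting the choices of $B$ gives the result. $\square$

# 4 The LP bound

From now on Assumption 2 holds and $s=1$. Fix an optimal LP solution $(z,x)$. Within this section we also assume $r(N)=1$. This can be arranged by adding services with no demand, with $z_j=0$ and with $r_j\le1/11$.

## 4.1 A covering condition

We first remove profits and scenarios from the question. Let $a=\sum_jr_jz_j$ and $c=1-a$, and define
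$$Y=\{y:\ 0\le y_j\le1-r_j\text{ for all }j,\ z\cdot y\le c\},\qquad h(S,y)=\min\{y(S),1-r(S)\}.$$
A *cover* is a family of numbers $\lambda_S\ge0$, $S\subseteq N$, such that
$$\sum_S\lambda_Sh(S,y)\ge z\cdot y\tag{1}$$
for every vertex $y$ of $Y$. Its *weight* is $\sum_S\lambda_S$. Note that a vertex of $Y$ has at most one coordinate strictly between its bounds.

**Lemma 1** *If there is a cover of weight $\Lambda$, then $\pi^{\rm LP}\le\Lambda\pi^{\rm OPT}$.*

**Proof** The left side of (1) is concave in $y$, so (1) holds throughout $Y$. For a scenario $k$ and $\theta>0$, put $y^{k\theta}_j=x_{jk}/z_j$ if $z_j>0$ and $q_j>\theta$, and $y_j^{k\theta}=0$ otherwise. Then $y^{k\theta}\in Y$ and
$$\pi^{\rm LP}=\sum_kp_k\int_0^\infty z\cdot y^{k\theta}\,d\theta.$$
Install $S$ and serve demand in order of decreasing profit. In scenario $k$, the services with $q_j>\theta$ receive at least $h(S,y^{k\theta})$. Hence
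$$\pi^{\rm OPT}\ge\sum_kp_k\int_0^\infty h(S,y^{k\theta})\,d\theta.$$
Multiply by $\lambda_S$, sum over $S$, and apply (1). $\square$

In three situations a cover is easy to find.

(i) If $N$ splits into $t$ sets with $r(S)\le a$, give each weight $1$. The left side of (1) is at least $\min\{y(N),c\}$, so this is a cover of weight $t$.

(ii) If some $r_j\ge1/2$, give $\{j\}$ weight $z_j$ and $N\setminus\{j\}$ weight $2-z_j$. Since $(2-z_j)r_j\ge c$, the left side is at least $z_jy_j+\min\{y(N\setminus\{j\}),c\}$. This is a cover of weight $2$.

(iii) If $a=0$, weight $1$ on $\{j:z_j>0\}$ is a cover.

We may therefore assume $a>0$. Put
$$g_j=z_j/a,\qquad\varphi(u)=u/(1+u),$$
so that $\sum_jr_jg_j=1$. For a given $y\in Y$, write $u_j=g_jy_j$.

Suppose $y$ vanishes outside a set $T$, except possibly at one coordinate $i$. Let $\chi=z_iy_i$, with $\chi=0$ if there is no such coordinate. Then
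$$1-\frac{1-\chi}{1+u(T)}\ge z\cdot y.\tag{2}$$
Indeed, $z\cdot y=a\,u(T)+\chi$, so the left side minus the right side equals $u(T)(c-z\cdot y)/(1+u(T))\ge0$.

Both constructions below install $j$ with probability close to $(1+g_j)/4$. For $a=1/2$ this is the rule $1/4+z_j/2$ used by Trevisan [11] for the maximum directed cut problem.

## 4.2 A bound for arbitrary requirements

**Theorem 4** *Under Assumptions 1 and 2, $\pi^{\rm LP}\le3\pi^{\rm OPT}$. If in addition some $r_j\ge s/2$, then $\pi^{\rm LP}\le2\pi^{\rm OPT}$.*

**Proof** The second statement follows from (ii), so let all $r_j<1/2$. If $a\ge1/2$, split $N$ into a longest prefix of requirement at most $1/2$, the next service, and the rest. Then (i) applies with $t=3$.

Let $a<1/2$. Form $S$ by including each $j$ independently with probability $\xi_j=\min\{1,(1+g_j)/4\}$. The expected remaining capacity $\mu$ is at least $1/2$. Put
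$$\nu_j=1-(1-\xi_j)(1+2r_j\xi_j)=\xi_j\bigl(1-2r_j(1-\xi_j)\bigr).$$

Suppose first that $y_j=1-r_j$ on $T$ and $y_j=0$ elsewhere. Then $h(S,y)=1-r(S)$ whenever $S$ meets $T$, and so
$$2E[h(S,y)]=2\mu-\Bigl(2\mu+2\sum_{j\in T}r_j\xi_j\Bigr)\prod_{j\in T}(1-\xi_j)\ge1-\prod_{j\in T}(1-\nu_j).$$
For the inequality, lower $\mu$ to $1/2$ and use $1+\sum2r_j\xi_j\le\prod(1+2r_j\xi_j)$. If the vertex has a further nonzero coordinate $i$, concavity in $y_i$ gives
$$2E[h(S,y)]\ge1-\Bigl(1-\frac{y_i\nu_i}{1-r_i}\Bigr)\prod_{j\in T}(1-\nu_j).\tag{3}$$

We claim that every service satisfies, with the index dropped,
$$\nu\ge\tfrac23\varphi(g(1-r))\quad\text{and}\quad\nu\ge\tfrac23z(1-r).\tag{4}$$
For $g\ge3$ we have $\nu=1$. In the other cases we use that $g\ge2z$ and that $\nu$ is linear in $r\in[0,1/2]$.

- Let $1\le g\le3$. Since $\varphi(u)\le(1+u)/4$, the first inequality follows from $\nu\ge(1+g(1-r))/6$. This is clear at $r=0$, and at $r=1/2$ it reads $3g^2+2g-5\ge0$. For the second, $\xi\ge1/2$ gives $\nu\ge\xi(1-r)\ge\frac34z(1-r)$.
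- Let $g\le1$. Since $\varphi(u)\le(1+9u)/16$, the first inequality follows from $\nu\ge(1+9g(1-r))/24$. This reads $5\ge3g$ at $r=0$ and $3g^2-3g+1\ge0$ at $r=1/2$. The second then follows from $\varphi(u)\ge u/2$ for $u\le1$.

For numbers $\beta_j\in[0,1]$, the function $t\mapsto1-\prod_j(1-t\beta_j)$ is concave on $[0,1]$ and vanishes at $0$. Hence (3), (4) and (2) give
$$2E[h(S,y)]\ge\frac23\Bigl(1-(1-\chi)\prod_{j\in T}\frac1{1+u_j}\Bigr)\ge\frac23\,z\cdot y.$$
Three times the distribution of $S$ is therefore a cover. $\square$

## 4.3 A tight bound for small requirements

To reach the factor $2$ we must keep the remaining capacity close to $1/2$. We use the pipage rounding of Ageev and Sviridenko [3], in the randomized form of [5].

**Lemma 2** *Let $\rho\le1/11$ and $\xi\in[0,1]^N$. Suppose $r\cdot\xi\le(1-\rho^2)/2$, and $r_j\le\rho$ whenever $0<\xi_j<1$. Then there are weights $\lambda_S\ge0$ of total at most $2$ such that, for all $y\ge0$,*
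$$\sum_S\lambda_Sh(S,y)\ge F_y(\xi):=1-\prod_j\bigl(1-\xi_j\min\{1,\tfrac53y_j\}\bigr).$$

**Proof** Raise $\xi_j$ to $1$ whenever $r_j=0$. While two coordinates $i,j$ are fractional, consider the line through $\xi$ in direction $e_i/r_i-e_j/r_j$. Move to one of the two points where it leaves the cube, with probabilities that make the expected move zero. This preserves $r\cdot\xi$ and does not depend on $y$. Since $F_y$ is convex along the line, its expectation does not decrease.

By averaging, it suffices to treat a vector equal to $1$ on a set $P$, equal to $t$ on one service $l$ of requirement $\tau\le\rho$, and zero elsewhere. If no coordinate is fractional, take $t=\tau=0$. Put
$$C_0=\tfrac12(1+\tau^2)+t\tau,\qquad C_1=C_0-\tau.$$
Then $0<C_1\le C_0\le(1+\tau)^2/2<3/5$. The sets $P$ and $P\cup\{l\}$ leave capacity at least $C_0$ and $C_1$, respectively. Give them weights $(1-t)/C_0$ and $t/C_1$.

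If $S$ leaves capacity at least $C$, where $0<C\le3/5$, then
$$h(S,y)/C\ge\min\{1,\tfrac53y(S)\}\ge F_y(\mathbf 1_S).$$
As $F_y$ is linear in coordinate $l$, the required inequality follows.

The total weight is $\bigl(C_0+C_1-\frac12(1+\tau^2)\bigr)/(C_0C_1)$. It is at most $2$ because
$$C_0+C_1-2C_0C_1=\tfrac12+2(C_0-\tfrac12)(\tfrac12-C_1)\le\tfrac12(1+\tau^2).\qquad\square$$

Lemma 2 needs spare capacity $\rho^2/2$. We will see that Assumption 1 allows each service to give up $r_j^2/4$. That may be too little if the largest service is fractional. We therefore decide on the largest service first and shift the other probabilities to compensate.

**Theorem 5** *Under Assumptions 1 and 2, if $r_j\le s/11$ for all $j$, then*
$$\pi^{\rm LP}\le2\pi^{\rm OPT},$$
*and the factor $2$ is best possible for this class.*

**Proof** Number the services so that $r_1\ge r_2\ge\cdots$. Some prefix has requirement in $[5/11,6/11]$. If $a\ge6/11$, then (i) applies to this prefix and its complement. Assume therefore that $a<6/11$.

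*The construction.* Put
$$b_j=\frac{1+g_j-r_j}{4},\qquad\alpha=\min\{1,b_1\},\qquad d=\frac{r_1}{1-r_1}\le\frac1{10}.$$
Define a random vector $\xi$ with two outcomes.

- With probability $\alpha$, let $\xi_1=1$ and $\xi_j=\min\{1,b_j-(1-\alpha)d\}$ for $j\ge2$.
- Otherwise, let $\xi_1=0$ and $\xi_j=\min\{1,b_j+\alpha d\}$ for $j\ge2$.

Since $\alpha\ge5/22$, we have $r_j/4+(1-\alpha)d\le\frac5{220}+\frac{17}{220}=\frac1{10}$. So in both outcomes
$$\xi_j\ge\min\{1,\tfrac3{20}+\tfrac14g_j\}\qquad(j\ge2).\tag{5}$$
The same bound, with $j=1$, holds for $\alpha$. In both outcomes we also have
$$r\cdot\xi\le\alpha r_1+\sum_{j\ge2}r_jb_j\le\frac12-\frac14\sum_jr_j^2\le\frac{1-r_2^2}2.$$
Apply Lemma 2 with $\rho=r_2$ to each outcome and average the weights. It remains to show $E[F_y(\xi)]\ge z\cdot y$ for every vertex $y$ of $Y$.

*Three estimates.* First, for every $j$,
$$E[\xi_j]\ge\varphi(u_j).\tag{6}$$
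Indeed, the arithmetic-geometric mean inequality and $y_j\le1-r_j$ give
$$b_j\ge\tfrac12\sqrt{g_j(1-r_j)}\ge\tfrac12\sqrt{u_j}\ge\varphi(u_j).$$
This proves (6) for $j=1$, and for $j\ge2$ when neither value of $\xi_j$ is truncated at $1$. If one is truncated, both values are at least $1-d\ge9/10$. That suffices when $g_j\le9$, and for $g_j>9$ both values equal $1$.

Second, (5) and $g_j\ge u_j$ give, in both outcomes,
$$\xi_j\ge\min\Bigl\{1,\frac{1+2u_j}8\Bigr\}\ge\frac{u_j}{1+2u_j}\qquad(j\ge2).\tag{7}$$
Third, (5) and $g_j\ge11z_j/6$ give, in both outcomes,
$$\xi_j\ge\tfrac35z_j\quad(j\ge2),\qquad\text{and also}\qquad\alpha\ge\tfrac35z_1.\tag{8}$$

*Combining them.* Let $T=\{j:y_j\ge3/5\}$. Since $y$ is a vertex, it has at most one nonzero coordinate $i$ outside $T$.

Order $T'=T\setminus\{1\}$ by decreasing $u_j$. Let $j$ be any member other than the first, and let $U$ be the sum of the $u$-values of its predecessors. Then $U\ge u_j$, and (7) gives
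$$1-\xi_j\le\frac{1+u_j}{1+2u_j}\le\frac{1+U}{1+U+u_j}.$$
These bounds telescope. Using (6) for the first member, we obtain
$$E\prod_{j\in T'}(1-\xi_j)\le\frac1{1+u(T')}.$$

Now consider the full product $1-F_y(\xi)$. If $i\ne1$, the factor of $i$ is at most $1-\chi$ in both outcomes, by (8).

Passing from the second outcome to the first cannot raise the factor of service $1$ and cannot lower any other factor. The expected product is therefore at most the expected factor of service $1$ times the expected product of the others. The expected factor of service $1$ is at most $1/(1+u_1)$ if $1\in T$, by (6). It is at most $1-\chi$ if $i=1$, by (8), and equals $1$ otherwise.

In every case $E[1-F_y(\xi)]\le(1-\chi)/(1+u(T))$. By (2) we have a cover of weight at most $2$.

*Tightness.* We use the example of [7]. Take $n\ge11$ services with $r_j=1/n$ and $q_j=1$, and $n$ equally likely scenarios. In scenario $j$ only service $j$ has demand, equal to $1-1/n$. Setting every $z_j=n/(2n-1)$ gives LP profit $(n-1)/(2n-1)$. Installing a fraction $t$ of the services gives $t(1-t)\le1/4$. The ratio tends to $2$. $\square$

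# 5 The round and partition heuristic

We recall the heuristic RP of [7]. It starts from a basic optimal LP solution $(z,x)$. Let $A$ be the sum of $r_jz_j$ over the services with $0<z_j<1$. This is the definition of $A$ used to derive inequality (19) in [7]. The parameters are
$$w=1-\tfrac12\sqrt3,\quad\beta=\tfrac12-w\quad\text{if }A<\tfrac12,\qquad\quad w=\beta=\tfrac12A\quad\text{otherwise}.$$

Let $W$ contain the fractional services with $r_j>w$. The other fractional services are scanned in an arbitrary order and packed into sets $S_1,\dots,S_I$. A new set is opened whenever the next service would take the current set above $w+\beta$.

RP returns the best of the following installations: $\{j:z_j=1\}$, $\{j:z_j=0\}$, each single service of $W$, and each $S_i$. Its profit is $\pi^{\rm RP}$.

**Theorem 6** *Under Assumptions 1 and 2, and for every scanning order,*
$$\pi^{\rm OPT}\le(1+3\sqrt3)\,\pi^{\rm RP}.$$
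*The factor is best possible, even when the LP optimum is unique and the services are scanned in index order.*

**Proof** We may assume $\pi^{\rm LP}>0$, so that $A<1$. Put $L_i=r(S_i)$, and divide the LP profit as in [7].

The services with $z_j=1$ contribute at most $\pi^{\rm RP}$. By Assumption 1, a service $j\in W$ contributes at most $z_j\pi^{\rm RP}$. The LP serves at most $1-A$ in any scenario, so its allocation to $S_i$ becomes feasible for the installation $S_i$ after scaling by $\min\{1,(1-L_i)/(1-A)\}$. Therefore
$$\frac{\pi^{\rm LP}}{\pi^{\rm RP}}\le1+z(W)+\sum_{i=1}^I\max\Bigl\{1,\frac{1-A}{1-L_i}\Bigr\}.\tag{9}$$
Two consecutive sets have total requirement above $w+\beta\ge1/2$, so $I\le3$. Also $A\ge w\,z(W)$.

If $A\ge1/2$, then $z(W)\le2$ and $L_i\le A$, so (9) is at most $6$.

Let $A<1/2$, so that $L_i\le1/2$. Then (9) is at most $G(z(W))$, where
$$G(t)=1+t+\sum_{i=1}^I\max\Bigl\{1,\frac{1-wt}{1-L_i}\Bigr\}.$$
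The function $G$ is increasing, since its slope is at least $1-6w>0$. Three sets would have total requirement above $\beta+1/2=1-w$, so $W\ne\emptyset$ implies $I\le2$. There are four cases.

- If $W=\emptyset$, then $G(0)\le1+\sum_i(1+2L_i)\le6$.
- If $|W|\in\{1,2\}$, then $G(2)\le3+4(1-2w)<6$.
- If $|W|=3$, then $\sum_iL_i\le1-3w<6w$, so at most one $L_i$ exceeds $3w$. Hence $G(3)\le5+2(1-3w)=1+3\sqrt3$.
- If $|W|\ge4$, then $\sum_iL_i<1/2$ and $I\le1$. Here $z(W)\le1/(2w)$ and $G(1/(2w))\le2+1/(2w)<6$.

This proves the upper bound.

*The example.* Choose a rational $b$ with $w<b<0.14$, where $w=1-\frac12\sqrt3$, and a large integer $M$. Put $\delta=1-3b$. All unit profits are $1$. We specify scenario weights $\omega_k$; normalizing them to probabilities scales all profits equally. Demands not listed are zero. In index order, the services are as follows.

| Services | Requirement of each | Scenarios |
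|---|---|---|
| service $0$ | $0$ | one of weight $2$, in which it has demand $1/2$ |
| three *solo* services | $b$ | one each, of weight $1/\delta$, in which it has demand $\delta$ |
| $M$ *shared* services | $1/(2M)$ | $M$ of weight $2/M$; in the $i$-th, all but the $i$-th shared service have demand $\delta$ |
| a fourth solo service | $1/M$ | one of weight $1/\delta$, in which it has demand $\delta$ |

Assumptions 1 and 2 hold for large $M$. Put
$$L=3b+\frac1M+\frac1{2(M-1)},\qquad t=\frac1{\delta+L}<1,\qquad\lambda=t(4+2\delta).$$
We claim that the unique LP optimum has $z_0=1$, $z_j=t$ for the solo services, and $z_j=t/(M-1)$ for the shared services.

For any feasible $z$, let $c=1-r\cdot z$ and $D_k=\sum_j\delta_{jk}z_j$. The best LP profit for this $z$ is $\sum_k\omega_k\min\{D_k,c\}$. The scenario of service $0$ contributes at most $1$.

Assign the multiplier $\theta_k=\lambda r_j$ to the scenario of solo service $j$, and $\theta_k=\lambda/(4\delta(M-1))$ to each shared scenario. Since $\lambda<5.2$, all multipliers lie in $(0,1)$ for large $M$. Summing over the solo and shared scenarios gives
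$$\sum_k\omega_k\theta_kD_k=\lambda\,r\cdot z,\qquad\sum_k\omega_k(1-\theta_k)=\frac{4+2\delta-\lambda L}{\delta}=\lambda.$$
As $\min\{D_k,c\}\le\theta_kD_k+(1-\theta_k)c$, the LP profit is at most $1+\lambda$.

Equality requires $z_0=1$ and $D_k=c$ in all solo and shared scenarios. The claimed $z$ is the only solution of these equations. It has $c=t\delta>1/2$ and attains $1+\lambda$, with every $x_{jk}=\delta_{jk}z_j$. This proves the claim.

Now $A=tL<1/2$, so $W$ consists of the first three solo services. The shared services fill $S_1$ to exactly $1/2$, and the fourth solo service forms $S_2$. Every nonempty installation considered by RP earns exactly $1$, so $\pi^{\rm RP}=1$.

Install instead service $0$, the four solo services and two shared services. The remaining capacity is $\delta-2/M>1/2$, and it is fully used in every solo and shared scenario. Hence
$$\pi^{\rm OPT}\ge1+\Bigl(\frac4\delta+2\Bigr)\Bigl(\delta-\frac2M\Bigr).$$
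As $M\to\infty$ and $b\downarrow w$, this tends to $5+2(1-3w)=1+3\sqrt3$. $\square$

# 6 Conclusions

With a fixed number $K$ of scenarios, SSRP has a fully polynomial approximation scheme. Under SETH, and up to factors polynomial in the input length and $\log(1/\epsilon)$, the best exponent is $K$, both for the capacity in exact algorithms and for $1/\epsilon$ in approximation schemes.

When all services fit together, the guarantee of RP with an arbitrary scanning order improves to $1+3\sqrt3$ and no further. The relaxation is considerably stronger than this heuristic suggests. Its worst-case ratio lies between $2$ and $3$, and equals $2$ when every requirement is at most $s/11$. An instance with ratio above $2$ would need its largest requirement strictly between $s/11$ and $s/2$. Whether such an instance exists remains open.
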